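# Tight One-Sided Error Bounds for Trained Models via Counting Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent partition-based error bounds reweight the training losses of a model cell by cell, then apply Hoeffding's lemma as if the model had been fixed before the data were drawn. This step is invalid in general. We determine what it costs and when it costs nothing. The factor it drops from the Chernoff bound equals the expected number of equilibria of a random game between the learner and its data. For each tail, the worst-case factor is an integer or infinite, and it equals one exactly when the learner passes a test on pairs of samples. Every regularized empirical risk minimizer, over any class, passes the test for the tail in which training loss exceeds test loss. In that direction, every nonnegative reweighting of the training losses obeys the holdout bound, with no capacity term. For other learners, the only correction is the optimization error. We also prove a pointwise version: up to the optimization error, the training losses of any learner lie below the quantiles of its own test loss at independent uniform levels.

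## 1 Introduction

A single test error hides how a model behaves in different parts of the data space. A finer description cuts the space into cells and combines the local errors with suitable weights. Balanced error and error under subpopulation shift both have this form. Small cells receive few held-out points, so it is tempting to measure them on the training set.

The paper *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity* (hereafter DLC) takes this route. It introduces the macro loss, the sum of the training errors of the occupied cells. Its Theorem A.1 claims that a reweighted training loss is close to its population value, in both directions, for every trained model. The proof conditions on the model and treats the sample as still having its original law. A model that memorizes its data refutes the resulting upper bound on test error (Section 5.1).

We ask whether the conditioning step is always wrong. *For which learners, and in which direction, can reweighted training losses be treated as a fresh sample?* The answer is not evident even for exact minimizers. Training lowers one average of the losses, and it may raise the losses in some cells to do so. The reweighting may emphasize just those cells.

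We give three results.

- **An exact formula and a characterization.** The factor lost in the conditioning step is an expected number of equilibria. This yields a necessary and sufficient condition for the step to be harmless (Theorem 3.1).
- **A capacity-free Chernoff bound for all nonnegative weights.** It holds for every learner, with an optimal correction for optimization error (Theorem 3.2). For exact minimizers it proves one half of DLC's Theorem A.1. With a fixed partition, it also improves the stated deviation from a constant to $O(n^{-1/2})$.
- **A pointwise coupling for arbitrary learners and monotone objectives** (Theorem 4.1). It determines the cost of using many cells when the evaluated loss is a monotone transform of the trained one. It also shows that the global generalization gap bounds the local gaps.

## 2 Related work

*Partition-based bounds:* Xu & Mannor (2012) and Kawaguchi et al. (2022) control the loss inside each cell through a robustness assumption. Than & Phan (2025) and DLC drop that assumption by conditioning on the model. We borrow their notation and use none of their theorems.

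*Optimism of the training error:* Optimism in expectation is classical (Mak et al., 1999; Efron, 2004). For Gibbs posteriors, the expected gap is proportional to a nonnegative information measure (Aminian et al., 2021). For the minimized average, comparison with a population minimizer gives a high-probability statement. Garg et al. (2021) apply this comparison to a subset of the sample while freezing the rest. This is the closest earlier argument we know, and Section 3.2 compares it with ours. Campi & Garatti (2023) obtain lower bounds on risk under structural assumptions on a compression scheme. Bounds through mutual information or maximal leakage (Xu & Raginsky, 2017; Esposito et al., 2021) charge the same complexity to both tails.

*Origins of the methods:* Our random prices come from the Gumbel-max, or Poisson, representation of a tilted law (Maddison et al., 2014; Li & El Gamal, 2018). The use of monotonicity to control a non-adapted change of measure has a Gaussian precedent in monotone shifts (Üstünel & Zakai, 2000). Our condition on pairs resembles the defining conditions of $P_0$-matrices (Fiedler & Pták, 1966) and unique sink orientations (Szabó & Welzl, 2001). The coupling builds on the linear-algebra method for weak saturation (Alon, 1985; Balogh et al., 2012). Families of patterns in that problem are treated by Moshkovitz & Shapira (2015) and Terekhov (2026).

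## 3 Error bounds

### 3.1 Preliminaries

Let $\mathcal Z$ be a standard Borel space, $\mathcal H$ any class of models, and $\ell:\mathcal H\times\mathcal Z\to[0,C]$ a loss. A learner maps a sample $S=(z_1,\dots,z_n)$ to a model $h_S\in\mathcal H$, possibly using a seed independent of $S$. Losses and objective values are assumed jointly measurable in the sample, the seed and the evaluation point.

An *objective* is a function

$$L(h,S)=\sum_{j=1}^n v_j\,\ell(h,z_j)+R(h),\qquad v_j>0,\tag{1}$$

where $R$ is bounded below. The usual choice is $v_j=1/n$. The *optimization error* of the learner is

$$\Delta=L(h_S,S)-L^*(S),\qquad L^*(S)=\inf_{h\in\mathcal H}L(h,S).$$

The learner need not have used $L$, and both $\mathcal H$ and $R$ may depend on the seed.

*Notations:* For an i.i.d. sample from $P$, let $F(P,h)$ and $F(S,h)$ be the test and training losses. Fix a partition $\mathcal Z_1,\dots,\mathcal Z_K$, and put

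$$p_i=P(\mathcal Z_i),\quad S_i=S\cap\mathcal Z_i,\quad n_i=|S_i|,\quad T=\{i:n_i>0\}.$$

The local error is $a_i(h)=\mathbb E[\ell(h,z)\mid z\in\mathcal Z_i]$, and the macro loss is $mac_h=\sum_{i\in T}F(S_i,h)$.

Theorem A.1 of DLC asserts, for either sign and for $\delta$ in a restricted range, that with probability at least $1-\delta$,

$$\pm\sum_{i\in T}\frac{n_i+b}{n}\big(F(S_i,h_S)-a_i(h_S)\big)\le C\sqrt{\frac{u\ln(1/\delta)}{2n^2}}.\tag{2}$$

Here $b$ has order $\sqrt n$, $\gamma\ge1$, and $u=\gamma n(1+2b)+|T|b^2+\gamma^2n^2\sum_ip_i^2$.

Once the cell of each training point is known, the points are independent with laws $P(\cdot\mid\mathcal Z_i)$. We therefore state our theorems for **independent points $z_j\sim P_j$**. The corollaries concern i.i.d. samples, and there the objective may depend on which cell each point falls in.

### 3.2 Main results

For $w\in\mathbb R^n$, define

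$$\Lambda_w(h)=\sum_j\ln\mathbb E_{z\sim P_j}e^{w_j\ell(h,z)},\qquad \kappa(w)=\mathbb E\exp\Big(\sum_jw_j\ell(h_S,z_j)-\Lambda_w(h_S)\Big).$$

If the sample kept its law given $h_S$, then $\kappa(w)$ would equal one. Thus $\kappa(w)$ is the factor that the conditioning step omits. For a sign $\sigma\in\{+,-\}$, let $\kappa^\sigma$ be the supremum of $\kappa(w)$ over all $P_1,\dots,P_n$ and all $w$ with $\sigma w\ge0$.

A *price list* $g$ consists of functions $g_j:\mathcal Z\to\mathbb R\cup\{+\infty\}$, none identically $+\infty$. Call a sample $S$ an *equilibrium* of $(g,w)$ if, for every $j$,

$$z_j\ \text{ is the unique maximizer of }\ z\mapsto w_j\ell(h_S,z)-g_j(z).$$

At an equilibrium the model is trained on the points, and each point is the best response to the model. Let $N(g,w)$ be the number of equilibria.

The *random price list* $G$ is built independently for each $j$. Draw $z_{j1},z_{j2},\dots$ i.i.d. from $P_j$. Independently, let $t_{j1}<t_{j2}<\cdots$ be the arrival times of a unit-rate Poisson process. Set $G_j(z)=\ln\min\{t_{jk}:z_{jk}=z\}$, or $+\infty$ if $z$ is never drawn.

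Finally, for two samples $S$ and $S'$, put

$$d_j(S,S')=\ell(h_S,z_j)+\ell(h_{S'},z_j')-\ell(h_S,z_j')-\ell(h_{S'},z_j).$$

**Theorem 3.1** (Exact factor). *Consider a deterministic learner.*

*(a) For all $P_1,\dots,P_n$ and $w\in\mathbb R^n$, we have $\kappa(w)=\mathbb E\,N(G,w)$.*

*(b) For each sign, $\kappa^\sigma=\sup_gN(g,\sigma\mathbf 1)\in\{1,2,\dots,\infty\}$.*

*(c) We have $\kappa^\sigma=1$ if and only if every pair $S\ne S'$ has an index $j$ with $z_j\neq z_j'$ and $\sigma d_j(S,S')\le0$.*

*(d) If $h_S$ minimizes an objective (1) for every $S$, then $\kappa^+=1$. If the minimizer is always unique, then $\kappa^-=1$ only when $h_S$ does not depend on $S$.*

Several consequences follow.

- *A corrected bound for both tails:* For $w\ge0$, Hoeffding's lemma and Markov's inequality give, with probability at least $1-\delta$,
$$\sigma\sum_jw_j\big(\ell(h_S,z_j)-\mathbb E_{z\sim P_j}\ell(h_S,z)\big)\le C\|w\|_2\sqrt{\tfrac12\ln(\kappa^\sigma/\delta)}.$$
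Each model supports at most one equilibrium, so $\kappa^\sigma\le|\mathcal H|$.
- *Martingales and minimizers fall under one criterion:* The theorem and its proof are unchanged if each $z_j$ ranges over its own space. Suppose the loss function on the $j$th space depends only on $z_1,\dots,z_{j-1}$. Then $d_j=0$ at the first index where two samples differ. Hence $\kappa^+=\kappa^-=1$, which is the Azuma–Hoeffding setting.
- *Linear smoothers have an explicit answer:* Take a fixed design, labels $y\in[0,1]^n$, fitted values $Ay$ and squared loss. Then $d_j=-2x_j(Ax)_j$, where $x=y-y'$. By the characterization of Fiedler & Pták (1966), $\kappa^+=1$ exactly when all principal minors of $A$ are nonnegative.

*Proof sketch.* The best response to a fixed model under $G$ has the exponentially tilted law. Summing over samples the probability that a sample is the best response to its own model gives (a). Two distinct equilibria of $(g,\mathbf 1)$ force $d_j>0$ wherever they differ. For a minimizer this is impossible, because $\sum_jv_jd_j\le0$. The evaluation weights affect only the prices, so they need not resemble the training weights. Details are in Appendix A.1. □

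The next theorem removes the need for exact minimization.

**Theorem 3.2** (General bound). *Consider any learner and any objective (1). For $w\in[0,\infty)^n$, let $\rho=\max_jw_j/v_j$. Then*

$$\mathbb E\exp\Big(\sum_jw_j\ell(h_S,z_j)-\Lambda_w(h_S)-\rho\Delta\Big)\le1.\tag{3}$$

The cumulant in (3) is that of the trained model itself. Bennett's or Bernstein's estimate of it can be inserted as well as Hoeffding's.

Gibbs posteriors are covered with $\Delta=0$, at every temperature. Let the seed consist of i.i.d. draws $h_1,h_2,\dots$ from a prior $\mu$ and Poisson arrival times $t_k$. The $h_k$ minimizing $\sum_jv_j\ell(h_k,z_j)+\beta^{-1}\ln t_k$ has law proportional to $e^{-\beta\sum_jv_j\ell(h,z_j)}\mu(dh)$ (Maddison et al., 2014). It is an exact minimizer over a class indexed by $k$.

**Corollary 1** (Computable bound). *Let $c_i\ge0$ be functions of the cell counts. Set $w_j=c_i/n_i$ for $z_j\in\mathcal Z_i$, and $\rho=\max_jw_j/v_j$. With probability at least $1-\delta$,*

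$$\sum_{i\in T}c_ia_i(h_S)\ge\sum_{i\in T}c_iF(S_i,h_S)-C\sqrt{\frac{\ln(1/\delta)}2\sum_{i\in T}\frac{c_i^2}{n_i}}-\rho\Delta.\tag{4}$$

When $\Delta=0$, this is exactly Hoeffding's bound for a holdout set with the same cell counts. Taking $c_i=1$ turns $mac_h$ into a lower confidence bound for $\sum_{i\in T}a_i(h)$. Taking $c_i$ to be the cell masses of a target population bounds the error under subpopulation shift from below.

For $c_i=(n_i+b)/n$, we have

$$n^2\sum_{i\in T}\frac{c_i^2}{n_i}=n+2b|T|+b^2\sum_{i\in T}\frac1{n_i}\le u-\gamma^2n^2\sum_ip_i^2.$$

So the plus sign of (2) holds for all exact minimizers and Gibbs posteriors. It holds for every $\delta$, and the term $\sum_ip_i^2$ can be deleted.

**Comparison with the classical argument:** Freezing the points outside a set and comparing with a population minimizer handles weights in $\{0,1\}$. Adding these bounds over the level sets of $w$ gives a deviation of scale

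$$\int_0^\infty\sqrt{|\{j:w_j>t\}|}\,dt$$

in place of $\|w\|_2$. For the macro loss with counts $n_i=i$, this integral has order $\ln K$, while $\|w\|_2$ has order $\sqrt{\ln K}$. Theorem 3.2 removes this unbounded factor and retains the exact cumulant.

## 4 A pointwise coupling for training losses

A model is often evaluated through a transform of its training loss. For example, binary classification error is a threshold of the logistic loss. To handle such transforms in many cells at once, we compare training and test losses point by point. For $y\ge0$, let

$$Q_j(h,y)=\inf\{t\in[0,C]:P_j(\ell(h,z)\le t)>y\},\qquad\inf\emptyset=C,$$

be the quantile function of the test loss.

**Theorem 4.1.** *For any learner and any objective (1), an extension of the probability space carries i.i.d. uniform variables $U_1,\dots,U_n$ such that, almost surely,*

$$\sum_jv_j\big(\ell(h_S,z_j)-Q_j(h_S,U_j)\big)_+\le\Delta.\tag{5}$$

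*More generally, let $L(h,S)=\Psi\big(h;(\ell(h,z_j))_j\big)$ be bounded below, with each $\Psi(h;\cdot)$ continuous and coordinatewise nondecreasing. Then the $U_j$ can be chosen so that, almost surely,*

$$\Psi\Big(h_S;\big(\ell(h_S,z_j)\wedge Q_j(h_S,U_j)\big)_j\Big)\ge L^*(S).\tag{6}$$

Here $\wedge$ denotes the minimum. Form (6) includes worst-cell and trimmed objectives.

For a function $\varphi$, define the local generalization gap

$$\mathrm{gap}_i(\varphi)=\mathbb E_z\big[\varphi(\ell(h_S,z))\mid z\in\mathcal Z_i\big]-\frac1{n_i}\sum_{z\in S_i}\varphi(\ell(h_S,z)).$$

**Corollary 2.** *Take $c_i$ and $\rho$ as in Corollary 1. With probability at least $1-\delta$, simultaneously for all $\theta$ and all nondecreasing $\theta$-Lipschitz functions $\varphi_i:[0,C]\to[0,1]$,*

$$-\sum_{i\in T}c_i\,\mathrm{gap}_i(\varphi_i)\le\sqrt{\frac\pi8}\sum_{i\in T}\frac{c_i}{\sqrt{n_i}}+\sqrt{\frac{\ln(1/\delta)}2\sum_{i\in T}\frac{c_i^2}{n_i}}+\theta\rho\Delta.\tag{7}$$

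*If $\Delta=0$, the Lipschitz condition and the last term can be dropped.*

**Corollary 3.** *Let $v_j=1/n$. With probability at least $1-\delta$, simultaneously for all nondecreasing 1-Lipschitz functions $\varphi_i$,*

$$\sum_{i\in T}\frac{n_i}n\,\mathrm{gap}_i(\varphi_i)\le F(P,h_S)-F(S,h_S)+\Delta+C\Big(1.13\sqrt{\frac Kn}+\sqrt{\frac{2\ln(2/\delta)}n}\Big).\tag{8}$$

*Remark 1.* The variables $U_j$ are independent of each other, but they may depend on $h_S$. This dependence produces the first term of (7), which has no counterpart in (4). Section 5.2 shows that the term is necessary.

*Remark 2.* Corollary 3 is an upper bound on local test errors. Choose $\varphi_i$ to be the identity on some cells and zero on the others, after seeing the data. Up to the displayed errors, those cells cannot contribute more to the generalization gap than the whole gap.

## 5 Evaluation

We assess the bounds on examples that can be computed exactly.

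### 5.1 The opposite tail fails

Let $P$ be uniform on $[0,1]$, cut into $K=200$ equal intervals. Identify a model with its error set, so that $\ell(h,z)=\mathbf 1\{z\in h\}$, and take $R=0$. The memorizer $h_S=[0,1]\setminus S$ has $\Delta=0$. Its training and macro losses are zero, and its test error is one.

As $n\to\infty$, both the right side of (2) and the bound in DLC's Theorem 3.1 tend to $\gamma\sqrt{\ln(1/\delta)/400}$. For $\gamma=2$ and $\delta=0.04$, which are admissible for large $n$, this is below $0.18$. Hence that theorem and the minus sign of (2) are false. The omitted factor is $\kappa(-\lambda\mathbf 1)=e^{\lambda n}$.

### 5.2 Tightness

**The constant and the optimization term.** A learner that ignores the data, with $\mathcal H$ a singleton, gives equality in (3). In the setting of Section 5.1, consider instead $h_S=\{z_k\}$, where $k$ maximizes $w_j/v_j$. Almost surely $\Lambda_w(h_S)=0$ and $\Delta=v_k$, so (3) and (5) are both equalities. Thus $\rho$ cannot be reduced for any $w$.

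**The cost of many cells.** Let $P$ be uniform on $\{1,\dots,K\}\times[0,1]$, with cells given by the first coordinate. Take $\mathcal H=[0,1]^K$ and $\ell(h,(i,x))=1+x-h_i$. The objective $mac_h+\sum_{i\in T}h_i$ does not depend on $h$, so every learner has $\Delta=0$. Let $h_i$ attain

$$D_i=\max_{0\le y\le1}\Big(\frac{|\{(i,x)\in S_i:x\ge y\}|}{n_i}-(1-y)\Big).$$

For $\varphi_i(t)=\mathbf 1\{t\ge1\}$, the left side of (7) is exactly $\sum_ic_iD_i$.

Take $c_i=1/K$ and multiply (7) by $\sqrt{n/K}$. By Smirnov's limit theorem, as $n\to\infty$ the left side converges in law to an average of $K$ independent variables with tail $e^{-2x^2}$. Their mean is $\sqrt{\pi/8}$. The second term on the right is $O(K^{-1/2})$ on this scale. Letting $K\to\infty$ shows that the constant $\sqrt{\pi/8}$ is optimal.

### 5.3 Size of the improvement

Take $n=1{,}281{,}167$ and $K=200$, as in DLC's ImageNet experiments, with $b=1842$, $\delta=0.04$ and $C=1$. Since $\sum_ip_i^2\ge1/K$, the right side of (2) exceeds $0.089$. With balanced counts, the deviation term in (4) is below $0.0015$.

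## 6 Conclusion

The cost of treating training losses as fresh in a Chernoff bound is an expected number of equilibria. For minimizers over any class, one tail has no cost under any nonnegative weights. The other tail has a cost as soon as a unique minimizer depends on the data.

The results have limits. Bounds (4) and (7) can show that a model's error is large, but they cannot certify that it is small. The upper bound (8) needs separate information about the global gap. For networks trained by local search, $\Delta$ may be hard to bound. Finally, Corollary 2 requires the evaluated loss to be monotone in the trained loss, which excludes multiclass top-1 error after cross-entropy training.

## A Proofs

### A.1 The exact factor and the general bound

*Proof of Theorem 3.1.* (a) The sets $\Pi_j=\{(z_{jk},t_{jk}):k\ge1\}$ are independent Poisson processes with intensities $P_j\otimes dt$. Attach to each coordinate of an equilibrium its first arrival time. This identifies the equilibria with the tuples $((z_j,t_j))_j\in\prod_j\Pi_j$ such that, for every $j$, no other point of $\Pi_j$ lies in

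$$\Big\{(z,t):t\le t_j\,e^{w_j(\ell(h_S,z)-\ell(h_S,z_j))}\Big\},\qquad S=(z_j)_j.$$

This region has measure $t_jm_j(S)$, where

$$m_j(S)=e^{-w_j\ell(h_S,z_j)}\,\mathbb E_{z\sim P_j}e^{w_j\ell(h_S,z)}.$$

The Mecke formula (Last & Penrose, 2017, Chapter 4) states that a Poisson process $\Pi$ with diffuse intensity $\mu$ satisfies

$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\mathbb Ef(x,\Pi)\,\mu(dx)$$

for all measurable $f\ge0$. Applying it to each $\Pi_j$ in turn gives

$$\mathbb E\,N(G,w)=\mathbb E_S\prod_j\int_0^\infty e^{-t\,m_j(S)}\,dt=\mathbb E_S\prod_j\frac1{m_j(S)}=\kappa(w).$$

(b) Let $\sigma w\ge0$, and let $g$ be a price list with at least one equilibrium. If $w_j\ne0$, set $g_j'=g_j/|w_j|$. If $w_j=0$, all equilibria share their $j$th point, and we let $g_j'$ be finite only there. Every equilibrium of $(g,w)$ is then an equilibrium of $(g',\sigma\mathbf 1)$. By (a), $\kappa^\sigma\le\sup_gN(g,\sigma\mathbf 1)$.

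Conversely, take $k$ distinct equilibria of $(g,\sigma\mathbf 1)$. Let $V_j$ be the finite set of their $j$th points, and let $P_j(z)\propto e^{-\lambda g_j(z)}$ on $V_j$. Then

$$\kappa(\lambda\sigma\mathbf 1)=\sum_{S\in\prod_jV_j}\ \prod_j\frac{e^{\lambda(\sigma\ell(h_S,z_j)-g_j(z_j))}}{\sum_{z\in V_j}e^{\lambda(\sigma\ell(h_S,z)-g_j(z))}}.$$

As $\lambda\to\infty$, the term of each equilibrium tends to one. Hence $\kappa^\sigma\ge k$. Finally, if every $g_j$ is finite at just one point, there is exactly one equilibrium. So the supremum is at least one.

(c) Suppose $S\ne S'$ are equilibria of $(g,\sigma\mathbf 1)$. At every $j$ with $z_j\ne z_j'$,

$$\sigma\big(\ell(h_S,z_j')-\ell(h_S,z_j)\big)<g_j(z_j')-g_j(z_j)<\sigma\big(\ell(h_{S'},z_j')-\ell(h_{S'},z_j)\big).\tag{9}$$

The right end minus the left end is $\sigma d_j(S,S')$, which is therefore positive.

Conversely, suppose $S\ne S'$ and $\sigma d_j>0$ wherever they differ. Choose $g_j$ finite exactly on $\{z_j,z_j'\}$ and satisfying (9) when the two points differ. Both samples are then equilibria. Part (b) now gives (c).

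(d) The regularizer cancels in the identity

$$\sum_jv_jd_j(S,S')=\big[L(h_S,S)-L(h_{S'},S)\big]+\big[L(h_{S'},S')-L(h_S,S')\big].$$

Both brackets are nonpositive, and $d_j=0$ wherever $z_j=z_j'$. Thus $d_j\le0$ at some index where $S$ and $S'$ differ, and (c) gives $\kappa^+=1$.

If the learner is not constant, then some $S,S'$ that differ at a single index $j$ have $h_S\ne h_{S'}$. Uniqueness of minimizers makes both brackets negative. Then $d_j<0$, and (c) gives $\kappa^-\ge2$. □

*Proof of Theorem 3.2.* Fix the seed, and write $Y(h,S)=\sum_jw_j\ell(h,z_j)-\Lambda_w(h)$.

**Step 1: finitely supported laws.** The set $\mathcal H_0$ of outputs on samples in the support is finite. Fix $\rho'>\rho$. Let $f_S$ minimize $\rho'L(h,S)-Y(h,S)$ over $\mathcal H_0$, with ties broken by a fixed order. This is an objective of the form (1), with weights $\rho'v_j-w_j>0$ and regularizer $\rho'R+\Lambda_w$. Theorem 3.1(d) gives $\mathbb Ee^{Y(f_S,S)}\le1$.

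By the choice of $f_S$,

$$Y(h_S,S)-\rho'\Delta\le Y(f_S,S)-\rho'\big(L(f_S,S)-L^*(S)\big)\le Y(f_S,S).$$

Exponentiating, taking expectations and letting $\rho'\downarrow\rho$ proves (3).

**Step 2: general laws.** Draw independent $z_{jk}\sim P_j$ for $k\ge1$. Apply Step 1 to the empirical laws of $z_{j1},\dots,z_{jm}$, and denote their cumulant by $\Lambda_w^{(m)}$. The left side of (3) is then an average over $m^n$ choices of one entry from each row. Permuting entries within rows shows that all these terms have the same expectation. Hence, for $S=(z_{j1})_j$,

$$\mathbb E\exp\Big(\sum_jw_j\ell(h_S,z_{j1})-\Lambda^{(m)}_w(h_S)-\rho\Delta\Big)\le1.$$

Given $S$, the strong law of large numbers gives $\Lambda_w^{(m)}(h_S)\to\Lambda_w(h_S)$. Fatou's lemma proves (3). □

*Proof of Corollary 1.* Condition on the cell of each point, which fixes $w$. We may assume $w\ne0$. By Hoeffding's lemma,

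$$\Lambda_{\lambda w}(h)\le\lambda\sum_{i\in T}c_ia_i(h)+\lambda^2C^2\|w\|_2^2/8.$$

Let $W=\sum_{i\in T}c_i\big(F(S_i,h_S)-a_i(h_S)\big)-\rho\Delta$. Applying (3) to $\lambda w$ gives $\mathbb Ee^{\lambda W}\le e^{\lambda^2C^2\|w\|_2^2/8}$ for every $\lambda\ge0$. Therefore $\Pr(W\ge t)\le e^{-2t^2/(C^2\|w\|_2^2)}$ for $t\ge 0$. Since $\|w\|_2^2=\sum_{i\in T}c_i^2/n_i$, this is (4). □

### A.2 The coupling and its consequences

*Proof of Theorem 4.1.* For an objective (1), inequality (6) rearranges to (5). It suffices to prove (6).

**Step 1: a finite table.** Draw independent $z_{jk}\sim P_j$ for $k\in[m]=\{1,\dots,m\}$, independently of the seed. For $s\in[m]^n$, let $S_s=(z_{j,s_j})_j$, let $h_s$ be the learned model, and let $J(s)=L^*(S_s)$.

Let the permutation $\tau_{s,j}$ sort row $j$ by increasing loss under $h_s$, with ties broken by index. Write $q_{s,j}(k)=\ell(h_s,z_{j,\tau_{s,j}(k)})$, and define

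$$B_s=\Big\{r\in[m]^n:\Psi\big(h_s;(q_{s,j}(r_j))_j\big)<J(s)\Big\}.$$

Monotonicity of $\Psi$ makes $B_s$ a down-set. For $r\in B_s$ and $s'=(\tau_{s,j}(r_j))_j$, we have

$$J(s')\le L(h_s,S_{s'})<J(s).$$

Lemma B.1 therefore gives a bijection $\chi$ of $[m]^n$ such that, for every $s$,

$$\Psi\Big(h_s;\big(\ell(h_s,z_{j,s_j})\wedge q_{s,j}(\chi(s)_j)\big)_j\Big)\ge L^*(S_s).\tag{10}$$

We take the first such bijection in a fixed order, which is a measurable choice.

Let $I$ be uniform on $[m]^n$ and independent of the table and the seed, and put $S=S_I$. Then $S$ and the seed have their original joint law. Since $\chi$ is a bijection, $\chi(I)$ is uniform on $[m]^n$. With further independent uniforms $\eta_j$, the vector with coordinates $U_j^{(m)}=(\chi(I)_j-\eta_j)/m$ is uniform on $[0,1]^n$.

**Step 2: population quantiles.** Given $I$, $S$ and the seed, the other $m-1$ entries of row $j$ are i.i.d. from $P_j$. Let $\Phi_j$ be the distribution function of $\ell(h_S,z)$ under $P_j$, and let $\hat\Phi_j$ be its empirical version on the whole row. By the Dvoretzky–Kiefer–Wolfowitz inequality,

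$$\max_j\|\hat\Phi_j-\Phi_j\|_\infty\le m^{-1/3}$$

with probability tending to one.

On this event, $\Phi_j(t)>k/m+m^{-1/3}$ implies $q_{I,j}(k)\le t$. Since $\chi(I)_j/m\le U_j^{(m)}+1/m$, it follows that

$$q_{I,j}(\chi(I)_j)\le Q_j\big(h_S,U_j^{(m)}+2m^{-1/3}\big)\quad\text{for all }j.\tag{11}$$

**Step 3: the limit.** For $y\in[0,1]^n$, let $\xi(y)$ be the least $t\ge0$ such that (6) holds with $y+t\mathbf 1$ in place of $U$. The value $t=1$ works, because $Q_j(h,y)=C$ for $y\ge1$. The least value is attained because $Q_j(h,\cdot)$ is right-continuous and $\Psi(h;\cdot)$ is continuous. By monotonicity, $\xi$ is 1-Lipschitz for the maximum norm.

Thus $\xi$ is a random element of the compact space of 1-Lipschitz maps $[0,1]^n\to[0,1]$. It is a function of $S$ and the seed, so its law does not depend on $m$. By (10) and (11), $\xi(U^{(m)})\to0$ in probability.

By compactness, $(\xi,U^{(m)})$ converges in law along a subsequence to a pair $(\xi,U)$. Here $U$ is uniform on $[0,1]^n$. Evaluation is continuous, so $\xi(U)=0$ almost surely. Finally, given the original sample and seed, draw $U$ from the conditional law of this limit given $\xi$. Then $U$ is uniform and (6) holds almost surely. □

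*Proof of Corollary 2.* Condition on the cell of each point and apply (5). For $z_j\in\mathcal Z_i$,

$$\varphi_i(\ell(h_S,z_j))\le\varphi_i(Q_j(h_S,U_j))+\theta\big(\ell(h_S,z_j)-Q_j(h_S,U_j)\big)_+.$$

If $\Delta=0$, monotonicity alone gives this inequality without its last term.

The function $\psi_i=\varphi_i\circ Q_j(h_S,\cdot)$ is the same for all points of cell $i$. It is nondecreasing with values in $[0,1]$, and $\int_0^1\psi_i$ is the population term in $\mathrm{gap}_i(\varphi_i)$. Write $\psi_i=\int_0^1\mathbf 1\{\psi_i>t\}\,dt$. Each set $\{\psi_i>t\}$ is an upper interval, so

$$-\sum_{i\in T}c_i\,\mathrm{gap}_i(\varphi_i)\le\sum_{i\in T}c_iD_i+\theta\rho\Delta,$$

where

$$D_i=\sup_{0\le y\le1}\Big(\frac{|\{j:z_j\in\mathcal Z_i,\ U_j\ge y\}|}{n_i}-(1-y)\Big).$$

The $D_i$ are independent and do not depend on the $\varphi_i$. They satisfy $\Pr(D_i>t)\le e^{-2n_it^2}$ for all $t\ge0$ (Massart, 1990; Reeve, 2024, Corollary 2). This bound is the exact tail of $\|Y_i\|_2/(2\sqrt{n_i})$ for a standard Gaussian $Y_i\in\mathbb R^2$.

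Hence $\sum_ic_iD_i$ is stochastically dominated by $\sum_ic_i\|Y_i\|_2/(2\sqrt{n_i})$ with independent $Y_i$. This function of the Gaussian vector has mean $\sqrt{\pi/8}\sum_ic_i/\sqrt{n_i}$ and Lipschitz constant $\frac12(\sum_ic_i^2/n_i)^{1/2}$. Gaussian concentration gives (7). □

*Proof of Corollary 3.* We may assume $\varphi_i(0)=0$. The functions $t\mapsto(t-\varphi_i(t))/C$ are then nondecreasing and $1/C$-Lipschitz, with values in $[0,1]$. Apply Corollary 2 to them with $c_i=n_i/n$, so that $\rho=1$. Using $\sum_i\sqrt{n_i}\le\sqrt{Kn}$, we obtain, with probability at least $1-\delta/2$,

$$\sum_{i\in T}\frac{n_i}n\mathrm{gap}_i(\varphi_i)\le\sum_{i\in T}\frac{n_i}na_i(h_S)-F(S,h_S)+\Delta+C\sqrt{\frac{\pi K}{8n}}+C\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

For every $h$, the sum $\sum_i\frac{n_i}na_i(h)$ exceeds $F(P,h)$ by at most $CV$, where $V=\frac12\sum_i|n_i/n-p_i|$. The Cauchy–Schwarz inequality gives $\mathbb EV\le\frac12\sqrt{K/n}$. McDiarmid's inequality gives $V\le\mathbb EV+\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. A union bound and $\sqrt{\pi/8}+\frac12<1.13$ prove (8). □

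## B Supporting lemma

Order $[m]^n$ coordinatewise. A down-set is a subset that contains every point below each of its members. The lemma below adapts the triangular independence argument of weak saturation from boxes to arbitrary down-sets. This extension is what allows Theorem 4.1 to cover learners that do not minimize.

**Lemma B.1.** *Let $J:[m]^n\to\mathbb R$. For each $s\in[m]^n$, let $\tau_{s,1},\dots,\tau_{s,n}$ be permutations of $[m]$. Write $\tau_s(r)=(\tau_{s,j}(r_j))_j$ and $r^s=\tau_s^{-1}(s)$. Let $B_s$ be a down-set with $J(\tau_s(r))<J(s)$ for every $r\in B_s$. Then there is a bijection $\chi$ of $[m]^n$ such that $\chi(s)\wedge r^s\notin B_s$ for every $s$.*

*Proof.* Fix $s$. For $f:[m]^n\to\mathbb R$, let $f[r]$ be the divided difference taken in each variable $j$ at the nodes $\tau_{s,j}(1),\dots,\tau_{s,j}(r_j)$. We use three standard facts, each obtained by applying its one-variable version coordinate by coordinate.

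1. The number $f[r]$ is a linear combination of the values $f(\tau_s(r'))$ with $r'\le r$.
2. For $e\in[m]^n$ and $f_e(x)=\prod_jx_j^{e_j-1}$, we have $f_e[r]=0$ unless $r\le e$.
3. Newton's interpolation formula gives $f(s)=\sum_{r\le r^s}\alpha_rf[r]$, where $\alpha_r=\prod_j\prod_{k<r_j}(s_j-\tau_{s,j}(k))$.

Define the linear functional

$$\nu_s(f)=f(s)-\sum_{r\le r^s,\ r\in B_s}\alpha_rf[r]=\sum_{r\le r^s,\ r\notin B_s}\alpha_rf[r].\tag{12}$$

The two expressions agree by Fact 3. Since $B_s$ is a down-set, Fact 1 shows that the first is $f(s)$ plus a combination of values of $f$ at points where $J<J(s)$.

Order the points by increasing $J$. The functionals $\nu_s$ then arise from the point evaluations through a triangular matrix with unit diagonal. They therefore form a basis of the dual space.

The monomials $f_e$ form a basis of the functions on $[m]^n$. Hence the matrix $(\nu_s(f_e))_{s,e}$ has nonzero determinant. Some term in its permutation expansion is nonzero, which gives a bijection $\chi$ with $\nu_s(f_{\chi(s)})\ne0$ for all $s$.

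By the second expression in (12) and Fact 2, there is $r\notin B_s$ with $r\le r^s$ and $r\le\chi(s)$. Since $B_s$ is a down-set, $\chi(s)\wedge r^s\notin B_s$. □
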